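\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathbf K}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\title{Inverting dense kernels using hierarchical splittings: a quantum speedup dichotomy for Mat\'ern-type regression on grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical splittings give efficient block-encodings of many dense, full-rank kernel matrices. This alone does not give a quantum speedup: the matrices of kernel regression are badly conditioned, and classical algorithms can also estimate averages in sublinear time. We determine when an exponential speedup exists for Gaussian process regression on a periodic grid of $N$ points in fixed dimension, for a class of kernels containing the isotropic and product Mat\'ern kernels. The data and noise variances are given by circuits or oracles, the variances differ by a factor of at most $\Gamma$, and the task is to estimate a weighted average of the posterior mean to additive error $\varepsilon$. One number $\chi\ge1$, read off from the spectrum of the kernel, decides the answer. If $\chi=1$, a classical algorithm runs in time polynomial in $\log N$, $\Gamma$, $1/\varepsilon$ and the description length. If $\chi>1$, the problem is BQP-complete, and it needs $N^{\Omega(1)}$ classical queries even when $\Gamma$ and $1/\varepsilon$ are polylogarithmic in $N$. For the non-periodic Laplace kernel $e^{-\|x-x'\|_1}$, an adaptive splitting gives a polynomial-time quantum algorithm on non-uniform rectilinear grids of any dimension, given their sorted coordinates. That problem is BQP-complete already on the uniform grid in the unit square.
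\end{abstract}

\section{Introduction}

Quantum linear systems algorithms \cite{hhl,gslw} can run in time polylogarithmic in the dimension $N$ of a matrix, provided that the matrix has a good block-encoding and a small condition number $\kappa$. For sparse matrices this advantage rests on firm ground, since the problem is BQP-complete \cite{hhl}. Nguyen, Kiani and Lloyd \cite{nkl} brought dense kernel matrices into the framework. They block-encoded decaying kernels through the splitting behind the fast multipole method, and obtained linear systems algorithms with runtime $O(\kappa\polylog(N/\varepsilon))$.

Two obstacles separate such a runtime from an exponential speedup. The first is the condition number. For a bounded kernel, fixed noise and independently sampled points, $\kappa$ grows linearly with $N$, which removes the exponential advantage of several proposed algorithms for Gaussian process regression \cite{lkb}. The second is the classical competitor. An algorithm that outputs one number need not read all $N$ data points, and in fixed dimension it can often exploit locality \cite{mp,sf}. Conventional hardness proofs do not address this, because they choose the pattern of matrix entries to follow a quantum circuit. In a kernel problem on a grid, that pattern is dictated by the kernel.

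We study regression on a grid with missing data or variable noise, a standard task in imaging and spatial statistics \cite{rw,gsc}. The kernel and the dimension are fixed. The input specifies the observed values and how reliable each one is, and the output is a weighted average of the posterior mean. A parameter $\Gamma$ bounds the posterior covariance in units of the base noise level. If all noise variances lie within a factor $\Gamma$ above that level, this bound is automatic, regardless of $\kappa$.

We classify this problem for the periodic kernels whose reciprocal spectrum is built from the functions $c+\omega_j^2$ by sums, products and positive powers (Theorem~\ref{thm:main}). Each such kernel has a \emph{mixing index} $\chi\ge1$. When $\chi=1$, the regression resolves boxes of essentially one shape. It is local at the scale of those boxes, and we solve it classically. When $\chi>1$, it resolves rectangles of many aspect ratios at once. Rectangles of successive shapes cross like the wires of a butterfly network, and we show that a pattern of missing observations can make this network run any quantum circuit. In the query model, the dichotomy is unconditional.

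For periodic kernels, the matching quantum algorithm is an instance of Fourier preconditioning \cite{tawl}. That method needs equally spaced points. For the Laplace kernel we replace it by an adaptive hierarchical splitting, which works on non-uniform rectilinear grids and has no factor of $\kappa$ in its cost (Theorem~\ref{thm:laplace}). Table~\ref{tab} summarizes the results, and Appendix~\ref{app:prior} discusses earlier work.

Section~\ref{sec:background} defines the problem and the mixing index, and Section~\ref{sec:arith} collects the block-encoding tools. The dichotomy is established in Section~\ref{sec:main}, and Section~\ref{sec:app} treats the Laplace kernel. The longer proofs are in Appendices~\ref{app:classical}--\ref{app:block}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
Kernel & $\chi$ & Classical cost & Quantum cost\\
\hline\hline
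Isotropic Mat\'ern, periodic & $1$ & $\polylog N$ & $\polylog N$\\
Any Mat\'ern-type kernel with $\chi=1$ & $1$ & $\polylog N$ & $\polylog N$\\
\hline
Product Mat\'ern, periodic, $d\ge2$ & $d$ & $N^{\Omega(1)}$ & $\polylog N$\\
Any Mat\'ern-type kernel with $\chi>1$ & $>1$ & $N^{\Omega(1)}$ & $\polylog N$\\
$e^{-\|x-x'\|_1}$, rectilinear grids, $d=2$ & -- & $N^{\Omega(1)}$ & $\polylog N$
\end{tabular}
\caption{Worst-case cost of grid regression in fixed dimension $d$. Here $\Gamma$, $1/\varepsilon$ and all bit lengths are $\polylog N$, and an oracle call counts as one step. The last three problems are BQP-complete when the oracles are given by circuits. On the uniform grid in the last row, $\K+I$ has $\kappa=\Theta(N)$, so the general bound $\widetilde O(\kappa)$ gives only $\widetilde O(N)$.}
\label{tab}
\end{table}

\section{Background in kernel regression and mixed smoothness}\label{sec:background}

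\subsection{Regression on a grid}

Let $\K=(k(x,x'))$ be a positive definite kernel matrix on $N$ points. Inner products and norms of functions are normalized as averages, so $\langle f,g\rangle=N^{-1}\sum_xf(x)g(x)$. For matrices, $\|\cdot\|$ is the operator norm.

A centered Gaussian process with covariance $\K$ is observed at each point $x$, giving a value $y(x)$ with noise variance $\sigma^2/v(x)$. Here $v(x)\in[0,1]$, and $v(x)=0$ means that the observation is missing. Put
\begin{equation}
Q=\sigma^2\K^{-1},\qquad V=\diag(v),\qquad G=(Q+V)^{-1},\qquad \mu=GVy .
\end{equation}
The posterior has mean $\mu$ and covariance $\sigma^2G$ \cite{rw}. When $v>0$, the mean takes the familiar form $\K(\K+\sigma^2V^{-1})^{-1}y$. It minimizes the non-negative functional $\mathcal J(f)=\langle f,Qf\rangle+\langle f-y,V(f-y)\rangle$, and
\begin{equation}\label{eq:var}
\langle f-\mu,(Q+V)(f-\mu)\rangle=\mathcal J(f)-\mathcal J(\mu)\le\mathcal J(f).
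\end{equation}

\begin{definition}[Grid regression]\label{def:problem}
An instance consists of a grid with $m=2^L$ points per axis and $N=m^d$ points in total, a noise level $\sigma^2=N/\lambda$, and functions $v$, $y$, $g$ on the grid with $0\le v\le1$ and $|y|,|g|\le1$. The functions have dyadic values and are given by circuits or oracles. The positive integer $\lambda$ is written in binary, and $L$, $\Gamma\ge1$ and $1/\varepsilon$ in unary. Under the promise $\|G\|\le\Gamma$, the task is to estimate $\langle g,\mu\rangle$ to within $\varepsilon$ with probability at least $2/3$.
\end{definition}

The promise holds automatically when $v\ge1/\Gamma$. As usual, BQP means the class of promise problems, and completeness refers to deciding whether $\langle g,\mu\rangle$ lies at least $\varepsilon$ above or at least $\varepsilon$ below a given threshold.

\subsection{Kernels of Mat\'ern type}

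\begin{definition}[Mat\'ern type]
A \emph{symbol} $P(\omega_1,\dots,\omega_d)$ is a fixed expression built from positive rational constants and the functions $c+\omega_j^2$, with rational $c>0$, using sums, products and positive rational powers. Every variable must occur. Its kernel on the uniform grid in the torus $[0,1)^d$ is
\[
k(x,x')=\sum_{\omega\in\mathbb Z^d\cap(-m/2,m/2]^d}\frac{e^{2\pi i\omega\cdot(x-x')}}{P(\omega)} .
\]
\end{definition}

The Fourier series is thus cut off at the resolution of the grid, and $Q$ is the Fourier multiplier $P(\omega)/\lambda$.

In the expression for $P$, replace constants by $0$, each $c+\omega_j^2$ by $2u_j$, sums by maxima, products by sums, and powers by multiples. The result is a \emph{growth function} $H(u)=\max_\alpha\alpha\cdot u$ on $[0,\infty)^d$, where $\alpha$ runs over finitely many non-negative rational vectors. It is monotone, homogeneous and subadditive. With $\langle\omega_j\rangle=\max(1,|\omega_j|)$, induction on the expression gives
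\begin{equation}\label{eq:growth}
P(\omega)=\Theta\big(2^{H(\log_2\langle\omega_1\rangle,\dots,\log_2\langle\omega_d\rangle)}\big).
\end{equation}

\begin{definition}[Mixing index]
Let $\gamma_j=H(e_j)>0$ be the order of growth of $P$ along axis $j$. The \emph{mixing index} is $\chi=H(1/\gamma_1,\dots,1/\gamma_d)\ge1$. The kernel has \emph{mixed smoothness} if $\chi>1$.
\end{definition}

The isotropic Mat\'ern symbols $(c+|\omega|^2)^s$ have $\chi=1$. They include the screened Coulomb kernel and, for $2s<d$, kernels with the power-law singularity $\|x-x'\|^{2s-d}$. Every symbol in one dimension also has $\chi=1$. The product Mat\'ern symbols $\prod_j(c_j+\omega_j^2)^{s_j}$ have $\chi=d$. Mixed smoothness does not require a product: with $p_j=1+\omega_j^2$, the symbol $p_1^3+p_1^2p_2^2+p_2^3$ has $\chi=4/3$, whereas $p_1^4+p_1^2p_2^2+p_2^4$ has $\chi=1$.

\section{Block-encoding arithmetic}\label{sec:arith}

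A unitary $U$ block-encodes $A$ with \emph{normalization} $\alpha$ and error $\varepsilon$ if $\|A-\alpha(\bra0\otimes I)U(\ket0\otimes I)\|\le\varepsilon$. We use the following known operations.

\begin{lemma}[Standard operations \cite{gslw,bhmt}]\label{lem:std}
Let $A$ be block-encoded with normalization $\alpha\ge1$.
\begin{enumerate}
\item Normalizations multiply under products, and add with absolute weights under linear combinations. A matrix with $O(1)$ bounded entries per row and column, whose positions and values can be computed efficiently, has an efficient block-encoding with normalization $O(1)$.
\item If $A$ is Hermitian and $p$ is a real polynomial with $|p|=O(1)$ on $[-1,1]$, then $O(\deg p)$ uses give $p(A/\alpha)$ with normalization $O(1)$.
\item If $\|A^{-1}\|\le B$ with $B\ge1$, then $O(\alpha B\polylog(\alpha B/\varepsilon))$ uses give $A^{-1}$ with normalization $O(B)$ and error $\varepsilon$.
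\item A matrix element of $A$ between preparable unit vectors can be estimated to within $\varepsilon$, with bounded failure probability, from $O(\alpha/\varepsilon)$ uses.
\end{enumerate}
In each case, an input error that is inverse polynomial in $1/\varepsilon$ and the stated parameters suffices.
\end{lemma}

We compose these operations to constant depth only, so we suppress intermediate errors. The next lemma reduces regression to the case of constant noise.

\begin{lemma}[Preconditioning, adapted from \cite{tawl}]\label{lem:pre}
Let $S=(Q+I)^{-1}$ and $W=I-S(I-V)$. Then
\[
G=W^{-1}S,\qquad\|W\|\le2,\qquad\|W^{-1}\|\le1+\Gamma .
\]
Given a block-encoding of $S$ with normalization $O(1)$, one can block-encode $G$ with normalization $O(\Gamma)$ from $O(\Gamma\polylog(\Gamma/\varepsilon))$ uses of it and of $v$. Grid regression then takes $\widetilde O(\Gamma^2/\varepsilon)$ uses of $S$ and of the data.
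\end{lemma}

\begin{proof}
We have $Q+V=S^{-1}W$, so $W^{-1}=G(Q+I)=I+G(I-V)$. This gives the first assertions. For the rest, apply Lemma~\ref{lem:std}, noting that $\langle g,\mu\rangle=\bra+\diag(g)\,G\diag(vy)\ket+$ for the uniform superposition $\ket+$.
\end{proof}

\section{Complexity of kernel regression via hierarchical splitting}\label{sec:main}

\begin{theorem}[Dichotomy]\label{thm:main}
Fix a dimension $d$ and a periodic kernel of Mat\'ern type with mixing index $\chi$.
\begin{enumerate}
\item[(i)] Grid regression has a polynomial-time quantum algorithm making $\widetilde O(\Gamma^2/\varepsilon)$ queries.
\item[(ii)] If $\chi=1$, it has a polynomial-time randomized classical algorithm making $\poly(\Gamma/\varepsilon)$ queries.
\item[(iii)] If $\chi>1$, it is BQP-complete. In the oracle model it requires $N^{\Omega(1)}$ randomized queries on a family of instances with $\Gamma,1/\varepsilon\le\polylog N$ and $\lambda\le\poly(N)$.
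\end{enumerate}
Part (iii) holds with $g=1$ and $y\in\{0,1\}$, and with either $v\in\{1/\Gamma,1\}$ or $v\in\{0,1\}$.
\end{theorem}

Part (i) follows from Lemma~\ref{lem:pre}, since $S$ is the quantum Fourier transform conjugating the computable diagonal $\lambda/(\lambda+P(\omega))$. In the rest of this section, constants may depend on $P$.

\subsection{Kernels without mixed smoothness}

Divide the torus into $m_1\times\dots\times m_d$ equal cells. Let $J$ be the isometry that turns a function on cells into a piecewise constant function on the grid. Its adjoint takes cell averages, which we denote by bars. When $\chi=1$, a single such partition captures $S$. The proof is in Appendix~\ref{app:classical}.

\begin{lemma}[One level suffices]\label{lem:coarse}
Let $\chi=1$ and $0<\zeta<1$. In time $\poly(L,\log\lambda,1/\zeta)$ one can compute divisors $m_j$ of $m$ and a real convolution matrix $A$ on the cells such that $\|S-JAJ^*\|\le\zeta$. The matrix $A$ couples only cells that are at most $\poly(1/\zeta)$ steps apart.
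\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $\zeta$ to be a small multiple of $\varepsilon/\Gamma^2$, and replace $S$ by $JAJ^*$ in $\mu=W^{-1}SVy$. By Lemma~\ref{lem:pre}, this changes $\mu$ by $O(\Gamma^2\zeta)$. The modified $W$ preserves the range of $J$ and acts there as
\[
\overline W=I-A(I-\diag\bar v),\qquad \|\overline W\|\le3,\qquad\|\overline W^{-1}\|=O(\Gamma).
\]
It therefore suffices to estimate $\langle\bar g,\overline W^{-1}A\,\overline{vy}\rangle$. Replace the inverse by
\[
\tfrac19\sum_{i<n}\big(I-\tfrac19\overline W^{T}\overline W\big)^i\,\overline W^{T},\qquad n=O(\Gamma^2\log(2\Gamma/\varepsilon)).
\]
The resulting vector has norm $O(\Gamma)$. By Chebyshev's inequality, its inner product with $\bar g$ can be estimated from $O(\Gamma^2/\varepsilon^2)$ random cells.

Since $d$ is fixed, the entry at one cell depends on a neighborhood of only $\poly(\Gamma/\varepsilon)$ cells. Estimate all cell averages in these neighborhoods to accuracy $\zeta'$ by sampling, and evaluate the polynomial directly. The estimates of $\bar v$ lie in $[0,1]$. They change $\overline W$ by $O(\zeta')$ in operator norm, and the powers in the sum remain contractions. The part of $\overline{vy}$ inside a neighborhood has polynomial Euclidean norm. Telescoping shows that each entry changes by at most $\poly(\Gamma/\varepsilon)\zeta'$. An inverse polynomial $\zeta'$ thus suffices, and Hoeffding's inequality gives it with polynomially many samples.
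\end{proof}

\subsection{Kernels with mixed smoothness}\label{sec:hard}

The reduction writes a circuit as linear equations and assigns the unknowns to rectangles. Observations at the crossings of rectangles then enforce the equations. The main work is to show that these observations leave no other freedom.

\paragraph{From circuits to equations.}
For diagonal sign matrices $D_1,\dots,D_j$ on $n$ qubits and the $n$-qubit Hadamard transform $\mathsf H$, let $\Phi=\bra+D_j\mathsf H\cdots\mathsf HD_1\ket+$. The Forrelation problem is to distinguish $|\Phi|\le1/100$ from $\Phi\ge3/5$. Aaronson and Ambainis \cite[Theorems 5 and 1]{aa} proved that it is BQP-complete for polynomially many sign matrices given by circuits, and that it needs $\Omega(2^{n/2}/n)$ randomized queries for two sign matrices given by oracles.

Split each $\mathsf H$ into one-qubit gates, and pad with an identity gate to make the number of gates even. Insert the sign gate $-I$ before every gate, and let $M$ be the resulting number of steps. Introduce formal variables $X_\tau(z)$ for $0\le\tau\le M$. Step $\tau$ is described by the linear forms
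\begin{equation}\label{eq:forms}
\mathcal E_\tau(z)=
\begin{cases}
X_\tau(z)-\epsilon_\tau(z)X_{\tau-1}(z)&\text{for a sign gate }\epsilon_\tau,\\
\theta_\tau X_\tau(z)-(-1)^{z_i}X_{\tau-1}(z)-X_{\tau-1}(z\oplus e_i)&\text{for a Hadamard on bit }i.
\end{cases}
\end{equation}
The coefficient $\theta_\tau$ alternates $1,2,1,2,\dots$ over the Hadamard steps.

Let $\psi_\tau$ solve all equations $\mathcal E_\tau(z)=0$ with $\psi_0=1$. Any run of consecutive steps is an orthogonal matrix times $1/\sqrt2$, $1$ or $\sqrt2$. Hence $\|\psi_\tau\|\le\sqrt2$, and $\avg\psi_M$ equals $\Phi$ or $\sqrt2\Phi$. The inserted gates make all earlier vectors cancel in pairs:
\begin{equation}\label{eq:cancel}
\textstyle\sum_{\tau=0}^M\psi_\tau=\psi_M .
\end{equation}

\paragraph{Digits and layers.}
Let $k$ be minimal with $2^k\ge n+M+d+10$, and let $T$ be the least even integer with $T\ge\lceil n/k\rceil+6$. Add idle qubits so that $z$ consists of $T$ blocks of $k$ bits, with the original qubits in blocks $6,\dots,T-1$.

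A \emph{digit} consists of $k$ data bits and a \emph{tag} in $\mathbb F_2^{4k}$. There are $q=2^{4k}$ tags. Identify $M+1$ of them with the times $0,\dots,M$ and call these \emph{active}. Their fraction $\eta=(M+1)/q$ satisfies
\begin{equation}\label{eq:eta}
(T+d)^2\eta\le1/4 .
\end{equation}
A \emph{word} is a list of digits $a_1,\dots,a_T$, $a'_1,\dots,a'_T$ and $c=(c_3,\dots,c_d)$. The list $c$ is empty when $d=2$. The \emph{layers} of the word are the strings
\[
h_t=(a_1,\dots,a_t,\;a'_{t+1},\dots,a'_T,\;c),\qquad0\le t\le T .
\]
The \emph{address} $z(h)$ of a string consists of the data bits of its first $T$ digits. Its \emph{label} $\tau(h)$ is the sum of all its tags, including those of $c$. A string is active if its label is.

\paragraph{The observations.}
Associate with each word the formal expression
\begin{equation}\label{eq:expr}
\sum_{t:\ h_t\text{ active}}(-1)^tX_{\tau(h_t)}\big(z(h_t)\big).
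\end{equation}
The word belongs to the \emph{observed set} $\cO$ if this expression, after collecting terms, is zero, one of the forms $\mathcal E_\tau(z)$, or one of the variables $X_0(z)$. Set $y=1$ in the last case and $y=0$ on all other words. Both $\cO$ and $y$ can be computed in polynomial time with at most one evaluation of a sign gate.

Let $f_0$ be the function obtained by substituting $\psi$ for $X$ in \eqref{eq:expr}. The label of a uniform layer is uniform and independent of its address. Since $T$ is even, \eqref{eq:cancel} gives
\begin{equation}\label{eq:f0}
f_0=y\text{ on }\cO,\qquad\|f_0\|\le\sqrt2(T+1),\qquad\avg f_0=q^{-1}\avg\psi_M .
\end{equation}

Let $E_i$ average over $a_{i+1},\dots,a_T$, and put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. Let $E'_i$ average over $a'_1,\dots,a'_i$, and let $E''_l$ average over $c_l$. These operators commute, and
\begin{equation}\label{eq:theta}
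\Theta=\Big(\sum_{i=1}^T\Delta_i(I-E'_i)\Big)\prod_{l=3}^d(I-E''_l)
\end{equation}
is an orthogonal projection. It annihilates every function of a single layer $h_t$, because $\Delta_i$ does so for $i>t$ and $I-E'_i$ does so for $i\le t$. The observations determine every function in its kernel stably, as we prove in Appendix~\ref{app:rigid}.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $f$ is a function of words and $\Theta f=0$, then $\|f\|\le2^{O(k)}\|\one_\cO f\|$.
\end{lemma}

\paragraph{Placing the digits on the grid.}
Since $\chi>1$, the inequality $H(u)>\max_j\gamma_ju_j$ holds on a non-empty open cone. Fix a rational $u\in(0,1)^d$ in this cone near which $H$ is linear, with gradient $\alpha$. As $\alpha_j\le\gamma_j$, the vector $\alpha$ has at least two positive coordinates. Relabel the axes so that $\alpha_1,\alpha_2>0$.

Let $D=rk$ and $L=C_0TD$ for integer constants $r$ and $C_0$, and define
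\begin{equation}\label{eq:pos}
p_i=\Big\lfloor Lu_1+\frac{iD}{\alpha_1}\Big\rfloor,\quad
p'_i=\Big\lfloor Lu_2-\frac{(i-\frac12)D}{\alpha_2}\Big\rfloor,\quad
p''_l=\lfloor Lu_l\rfloor,\quad
\lambda=2^{\lfloor LH(u)\rfloor}.
\end{equation}
For a grid point $x$, read $a_i$ from the $5k$ binary places of $x_1$ following place $p_i$. Likewise read $a'_i$ from $x_2$ following place $p'_i$, and $c_l$ from $x_l$ following place $p''_l$. Passing from one layer to the next thus refines the first coordinate and coarsens the second.

The digits are disjoint for large $r$. Choose $C_0$, independently of $r$, so that they lie within the $L$ available places and all vectors $(p_t,p'_{t+1},p'')/L$ with $0\le t\le T$ lie where $H$ has gradient $\alpha$. We now regard $\cO$, $y$, $f_0$ and $\Theta$ as defined on the grid, with the unused bits acting as parameters. The gaps between digits give the following estimates, proved in Appendix~\ref{app:freq}.

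\begin{lemma}[Separation of scales]\label{lem:freq}
Let $\nu=\min(1,2/\max_l\alpha_l)$. With constants independent of $r$:
\begin{enumerate}
\item[(a)] $\Theta\preceq O(T)\,2^{-\nu D/2}Q^\nu$.
\item[(b)] There is a function $f_1$ with $\|f_1-f_0\|^2+\langle f_1,Qf_1\rangle\le2^{O(k)-\Omega(D)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Set $v=1$ on $\cO$ and $v=\delta$ elsewhere, where $\delta$ is $0$ or $2^{-D}$. For any $f$, apply Lemma~\ref{lem:rigid} to $f-\Theta f$, separately for each value of the unused bits. Together with Lemma~\ref{lem:freq}(a) and $Q^\nu\preceq I+Q$, this gives
\[
\|f\|^2\le2^{O(k)}\big(\|\one_\cO f\|^2+\|\Theta f\|^2\big)
\le2^{O(k)}\|\one_\cO f\|^2+2^{O(k)-\nu D/2}\big(\|f\|^2+\langle f,Qf\rangle\big).
\]
For large $r$ the last coefficient is at most $1/2$. Hence $\|G\|\le2^{O(k)}$, with a constant independent of $r$. In particular, the promise holds with $\Gamma=2^D$ once $r$ is large.

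By \eqref{eq:var}, \eqref{eq:f0} and Lemma~\ref{lem:freq}(b),
\[
\|\mu-f_1\|^2\le\|G\|\,\mathcal J(f_1)
\le\|G\|\big(\langle f_1,Qf_1\rangle+2\|f_1-f_0\|^2+2\delta\|f_0\|^2\big)
\le2^{O(k)-\Omega(D)} .
\]
Fix $r$ so large that $\|\mu-f_0\|\le1/(10q)$. Then $q\avg\mu\ge1/2$ if $\Phi\ge3/5$, and $q\avg\mu\le1/8$ if $|\Phi|\le1/100$. Accuracy $\varepsilon=1/(10q)$ decides Forrelation. The parameters $L$, $\Gamma$, $\log\lambda$ and $1/\varepsilon$ are polynomial in $n+M$, which proves BQP-hardness.

For two oracle sign gates, $M=O(n)$ and $L=\Theta(Tk)=\Theta(n)$. Each query to the regression data costs at most one query to the signs. The bound $\Omega(2^{n/2}/n)=N^{\Omega(1)}$ therefore carries over.
\end{proof}

\section{Applications to the Laplace kernel}\label{sec:app}

We now drop periodicity and consider the exact kernel matrix of $k(x,x')=e^{-\|x-x'\|_1}$. A \emph{rectilinear grid with precision $\beta$} is a product of $d$ increasing lists, each of $m$ distinct multiples of $2^{-\beta}$ in $[0,2^\beta)$. A circuit or oracle returns the $i$-th entry of each list. No regularity of the spacing is assumed.

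\subsection{Non-uniform grids: adaptive block-encoding of the inverse}

On such a grid, $\K=\K_1\otimes\dots\otimes\K_d$. We first treat one factor. To invert $I+t\K_1$, we bisect each interval until $t$ times its length times the number of nearby points is at most one. Conditioned on the values at the endpoints, the process splits into independent pieces whose covariance blocks have small entries. The endpoints form a tridiagonal system, and the stopping rule makes the combined system well conditioned. Both of the following lemmas are proved in Appendix~\ref{app:block}.

\begin{lemma}[Resolvents in one dimension]\label{lem:res}
For a positive dyadic number $t$ of bit length $b$, the matrix $(I+t\K_1)^{-1}$ can be block-encoded with normalization $O(\log(2+tm))$ and error $\varepsilon$, using $\poly(\beta,b,\log(1/\varepsilon))$ gates and coordinate queries.
\end{lemma}

Resolvents give the logarithm of each factor, and the logarithm turns the tensor product into a sum.

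\begin{lemma}[Tensor products]\label{lem:tensor}
The matrix $S=(\sigma^2\K^{-1}+I)^{-1}$ can be block-encoded with normalization $O(1)$ and error $\varepsilon$, using $\poly(d,\beta,\log\lambda,\log(1/\varepsilon))$ gates and coordinate queries.
\end{lemma}

\subsection{Regression in the unit square}

\begin{theorem}[Laplace kernel]\label{thm:laplace}
Consider $e^{-\|x-x'\|_1}$ on a rectilinear grid with precision $\beta$ in any dimension $d$, with $\|G\|\le\Gamma$.
\begin{enumerate}
\item[(i)] $G$ can be block-encoded with normalization $O(\Gamma)$ and error $\varepsilon$, using $\Gamma\poly(d,\beta,\log\lambda,\log(\Gamma/\varepsilon))$ gates and queries. Grid regression costs a further factor $O(\Gamma/\varepsilon)$.
\item[(ii)] The conclusions of Theorem~\ref{thm:main}(iii) hold on the uniform grid in $[0,1)^2$ with $\sigma=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Lemmas~\ref{lem:pre} and~\ref{lem:tensor}. For part (ii), the convolution $e^{-|i-j|/m}$ on $\mathbb Z$ has multiplier
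\[
\frac{\sinh(1/m)}{\cosh(1/m)-\cos(2\pi\omega/m)}=\Theta\big(m\langle\omega\rangle^{-2}\big),\qquad\omega\in[-m/2,m/2].
\]
The inverse kernel $Q_\infty$ on the infinite two-dimensional lattice thus has multiplier $\Theta(\langle\omega_1\rangle^2\langle\omega_2\rangle^2/N)$. Since $\K$ is a principal submatrix of $Q_\infty^{-1}$,
\begin{equation}\label{eq:ext}
\langle f,Qf\rangle=\min\{\langle F,Q_\infty F\rangle:\ F\in\ell^2(\mathbb Z^2)\text{ extends }f\},
\end{equation}
where both inner products carry the weight $1/N$.

Run the reduction of Section~\ref{sec:hard} with $H(u)=2u_1+2u_2$ and $u=(\frac12,\frac12)$. Then $\lambda=N$, $\sigma=1$ and $\nu=1$. The kernel enters only through Lemma~\ref{lem:freq}. Its proof applies on the infinite lattice, with integrals over frequency in place of sums. For (a), apply the estimate \eqref{eq:mixed} to the minimizing extension in \eqref{eq:ext}, and discard the cells outside the square. For (b), extend each term of $f_0$ by zero, truncate its frequencies as in that proof, and restrict to the square. By \eqref{eq:ext}, restriction does not increase the energy.
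\end{proof}

\subsection{Notes on locality and condition number}

The matrix $\K_1^{-1}$ is tridiagonal. In Theorem~\ref{thm:laplace}(ii), the equation $(Q+V)\mu=Vy$ is therefore a positive definite nine-point difference scheme on a square lattice, and estimating the average of its solution is BQP-complete. This is consistent with the classical simulation of low-degree polynomials of geometrically local matrices \cite{sf}. Here $\|Q\|=\Theta(N)$, and the quantum algorithm applies a low-degree polynomial only after multiplying by the dense matrix $S$. Lemma~\ref{lem:coarse} shows that this preconditioning preserves locality on a coarser lattice when $\chi=1$.

\section{Conclusion}

For periodic kernels of Mat\'ern type in fixed dimension, grid regression has an exponential quantum query advantage exactly when the kernel has mixed smoothness. The advantage appears for a positive, non-oscillatory kernel on a uniform planar grid, with the computation carried by the pattern of observations. For the Laplace kernel, adaptive splitting also removes the need for equal spacing.

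These are worst-case results about averages, and they assume that the data can be queried. They do not cover the cost of loading a table or predictions at a prescribed point. We have not optimized the exponent in $N^{\Omega(1)}$. It remains open whether the full dichotomy extends to non-periodic domains, and whether Lemma~\ref{lem:res} extends to every Mat\'ern kernel.

\appendix

\section{Prior works on quantum kernel regression and hardness of linear systems}\label{app:prior}

Quantum Gaussian process regression was proposed in \cite{zff}. Its cost depends polynomially on the condition number, as does direct inversion of the hierarchical block-encodings of \cite{nkl,tl}. Lowe, Kim and Bondesan \cite{lkb} showed that this dependence is prohibitive for independently sampled data, and suggested gridded data as a place to look for an advantage.

Lemma~\ref{lem:pre} and Theorem~\ref{thm:main}(i) are applications of the fast inversion method of \cite{tawl}. A multilevel quantum preconditioner for finite elements appears in \cite{dp}. Lemma~\ref{lem:res} combines the blockwise normalization of \cite{nkl} with a stopping rule of the kind used by Fefferman and Phong for Schr\"odinger operators \cite{fef}. The final step of our classical algorithm is the light-cone evaluation used in \cite{sf}.

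Encoding the history of a circuit in a linear system goes back to \cite{hhl}, following the clock construction of Feynman and Kitaev. Hardness is also known for positive definite systems \cite{od} and systems on higher-order networks \cite{led}. Classically, Kyng and Zhang \cite{kz} reduced general linear equations to structured ones. In these reductions the pattern of couplings is part of the instance. In ours, only the diagonal of $Q+V$ and the right-hand side depend on the gates.

Sums of functions on rectangles of different aspect ratios are the basis of sparse grid approximation \cite{bg}, and the crossing pattern of these rectangles is the familiar butterfly of the fast Fourier transform. The condition $\chi=1$ corresponds to quasi-ellipticity in the theory of Newton polyhedra \cite{gv}.

\section{Details of the classical algorithm (Lemma~\ref{lem:coarse})}\label{app:classical}

Put $R_j=\lambda^{1/\gamma_j}$ and $R\xi=(R_1\xi_1,\dots,R_d\xi_d)$. Call a family of non-negative functions $p_\lambda$ on $\mathbb R^d$ \emph{tame} if there are $C,c>0$, independent of $\lambda\ge1$, such that
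\[
p_\lambda(\xi)\le C(1+|\xi|)^C,\qquad
|p_\lambda(\xi)-p_\lambda(\xi')|\le C(1+|\xi|)^C|\xi-\xi'|^c\quad\text{for }|\xi-\xi'|\le1 .
\]
For every subexpression $P'$ of $P$, with growth function $H'$, the family $\lambda^{-H'(1/\gamma_1,\dots,1/\gamma_d)}P'(R\xi)$ is tame. Indeed, a generator becomes $c\lambda^{-2/\gamma_j}+\xi_j^2$. Products and positive powers preserve tameness, and a sum becomes a combination of tame families with coefficients at most one.

Since $\chi=1$, the family $P(R\xi)/\lambda$ is tame. By \eqref{eq:growth} it is also $\Omega(\max_j|\xi_j|^{\gamma_j})$. Hence the multiplier $s(\omega)=1/(1+P(\omega)/\lambda)$ of $S$ satisfies, with new constants,
\begin{equation}\label{eq:holder}
s(R\xi)\le C(1+|\xi|)^{-c},\qquad|s(R\xi)-s(R\xi')|\le C|\xi-\xi'|^c .
\end{equation}
For the second bound, use tameness when $|\xi|$ is below a small power of $1/|\xi-\xi'|$, and the first bound otherwise.

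Choose $\Lambda=\poly(1/\zeta)$ sufficiently large. Let $m_j$ be the minimum of $m$ and a power of two in $[\Lambda^2R_j,4\Lambda^2R_j]$. Regard $s$ as a function of the variables $\omega_j/m_j\in[-\frac12,\frac12]$. It is even in each variable, so by \eqref{eq:holder} it extends to a periodic H\"older function with constant $\poly(\Lambda)$. A Fej\'er mean of degree $\poly(1/\zeta)$ approximates it uniformly to within $\zeta$. Riemann sums compute the coefficients to sufficient accuracy in polynomial time. Let $A$ be the convolution on cells with these coefficients.

Let $F$ be the isometry from cells to the grid given by Fourier interpolation, and let $\Pi$ project onto the cell frequencies with $|\omega_j|\le\Lambda R_j$ for all $j$. The decay in \eqref{eq:holder} gives
\[
\|S-F\Pi A\Pi F^*\|=O(\zeta),\qquad\|A-\Pi A\Pi\|=O(\zeta).
\]
At each fixed offset $\rho$ within a cell, $F-J$ acts by the multiplier $e^{2\pi i\omega\cdot\rho}-1$. Here $|\rho_j|\le1/m_j$, and $\rho_j=0$ if $m_j=m$. Thus $\|(F-J)\Pi\|\le2\pi d/\Lambda$. Combining these bounds gives $\|S-JAJ^*\|=O(\zeta)$, and rescaling $\zeta$ finishes the proof.\qed

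\section{Detailed analysis of the reduction}

\subsection{Rigidity (Lemma~\ref{lem:rigid})}\label{app:rigid}

Let $\mathcal A\subseteq\ker\Theta$ be the space of functions
\[
F=\sum_{t=0}^T(-1)^tF_t(h_t),\qquad\text{each }F_t\text{ supported on active strings}.
\]
They vanish on the set $\cO_0\subseteq\cO$ of words with no active layer.

\paragraph{Reduction to active strings.}
Suppose first that $f\in\ker\Theta$ is orthogonal to $\mathcal A$. By \eqref{eq:theta},
\[
I-\Theta=\sum_{t=0}^T\Delta_tE'_t\prod_{l=3}^d(I-E''_l)+\sum_{l=3}^dE''_l\prod_{3\le j<l}(I-E''_j).
\]
This writes $f$ as an orthogonal sum of fewer than $T+d$ terms. Each term either depends on one layer only, or is independent of some $c_l$. Multiply each term of the first kind by the indicator that its layer is inactive, and call the new sum $f^\circ$. Then $f^\circ-f\in\mathcal A$, so $\|f^\circ\|\ge\|f\|$ and $f^\circ=f$ on $\cO_0$.

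Given one layer, the label of any other layer is uniform. Given all digits except $c_l$, the label of each layer is uniform. By a union bound, each term of $f^\circ$ has at most a fraction $(T+1)\eta$ of its squared norm outside $\cO_0$. Cauchy--Schwarz and \eqref{eq:eta} give
\[
\|(1-\one_{\cO_0})f^\circ\|^2\le(T+d)^2\eta\|f\|^2\le\tfrac14\|f\|^2,
\]
and therefore $\|f\|\le2\|\one_{\cO_0}f\|$.

For general $f\in\ker\Theta$, let $F$ be its orthogonal projection onto $\mathcal A$. The preceding bound gives $\|f-F\|\le2\|\one_\cO f\|$, and hence $\|\one_\cO F\|\le3\|\one_\cO f\|$. Call a quantity \emph{small} if it is at most $2^{O(k)}\|\one_\cO F\|$. It remains to show that $\|F\|$ is small. Write $\|\cdot\|_\tau$ for the root mean square over strings with label $\tau$. Below, $\tau$ is always active.

\paragraph{Probes.}
Fix a window of layers $t,\dots,t+e$ with $e\le7$. A \emph{probe} draws a word as follows.
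\begin{enumerate}
\item Draw $h_t$ from a distribution whose density, relative to uniform, is at most $q$.
\item Choose $a_{t+1},\dots,a_{t+e}$ as functions of $h_t$. This fixes all layers in the window, and their new labels can be prescribed freely.
\item Draw the remaining digits uniformly, conditioned on every layer outside the window being inactive.
\end{enumerate}
The last condition has probability at least $1-T\eta\ge1/2$. The word therefore has density at most $2q\,2^{5ke}=2^{O(k)}$. If a probe always lands in $\cO$, the root mean square of $F$ under that probe is small. We use three kinds.

\paragraph{Different layers agree.}
Take $e=1$, draw $h_t$ uniformly with label $\tau$, and set $a_{t+1}=a'_{t+1}$. Then $h_{t+1}=h_t$, and the expression \eqref{eq:expr} is zero. So $\|F_t-F_{t+1}\|_\tau$ is small. Summing over layers, $\|F_t-F_0\|_\tau$ is small for every $t$.

\paragraph{Only the sum of the tags matters.}
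Take $e=3$ and draw $h_t$ as before. Keep all data bits, and add
\[
\vartheta=(\tau+s_1,\ s_1+s_2,\ s_2+\tau)
\]
to the tags in positions $t+1,t+2,t+3$, where $s_1,s_2$ are fixed inactive tags. The four labels are $\tau,s_1,s_2,\tau$. Layers $t$ and $t+3$ have the same address and opposite signs, so the expression is again zero. With the previous step, $\|F_0-F_0(\cdot+\vartheta)\|_\tau$ is small.

Such vectors $\vartheta$ fill a fraction $(1-\eta)^2>1/2$ of the group of tag triples with sum zero. Every element of that group is therefore a sum of two of them. Moreover, every vector of $T$ tags with sum zero is a sum of at most $T$ zero-sum triples in consecutive positions. The triangle inequality extends the bound to all these vectors. Averaging over them, we find that
\begin{equation}\label{eq:phi}
\|F_t-\phi_\tau\|_\tau\ \text{ is small for all }t\text{ and }\tau,
\end{equation}
where $\phi_\tau(z,c)$ is the average of $F_0$ over strings with label $\tau$, address $z$ and extra digits $c$.

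\paragraph{The gate equations hold.}
The probe with $t=e=0$ and label $0$ has expression $X_0(z)$. By \eqref{eq:phi}, $\|\phi_0\|$ is small.

Now consider step $\tau\ge1$. For a Hadamard step, let $j$ be the block containing its qubit $i$. For a sign step, put $j=6$. Use the window $j-6,\dots,j+1$, and draw $(z,c)$ uniformly. Counting a coefficient $2$ as two terms, $\mathcal E_\tau(z)$ has at most three signed terms with address $z$ and at most one with address $z\oplus e_i$.

Give the first six layers the address $z$. In the Hadamard case, flip bit $i$ when choosing $a_j$, so that the last two layers have address $z\oplus e_i$. The first six layers include three of each parity, and the last two include one of each. We can thus assign the terms to distinct layers with the correct addresses and signs. Label these layers with the times of their terms, and give the other layers an inactive label. Draw $h_{j-6}$ uniformly subject to its prescribed address, label and extra digits.

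This is a probe with expression $\mathcal E_\tau(z)$. Given $(z,c)$, each layer in the window is a fixed translate of $h_{j-6}$, so it is uniform subject to its own address, label and extra digits. By \eqref{eq:phi}, replacing each $F_t$ by the corresponding $\phi$ changes the root mean square by a small amount. Hence substituting $\phi$ for $X$ in $\mathcal E_\tau$ gives a function of $(z,c)$ with small norm.

The vectors $\phi_\tau$ thus follow the circuit with small errors from a small initial vector. Every run of steps has norm at most $\sqrt2$, and $M\le2^k$, so all $\|\phi_\tau\|$ are small. By \eqref{eq:phi}, so is $\|F\|$.\qed

\subsection{Separation of scales (Lemma~\ref{lem:freq})}\label{app:freq}

\paragraph{Part (a).}
In one coordinate, let $\mathsf E_p$ average over dyadic intervals of length $2^{-p}$, each of which contains $n_p=m2^{-p}$ points. Then
\[
\|(I-\mathsf E_p)f\|^2\le\frac1{2n_p}\sum_{|j|<n_p}\|f-f(\cdot+j/m)\|^2 .
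\]
So $I-\mathsf E_p$ is dominated by the Fourier multiplier $4\pi^2\min(1,\langle\omega\rangle2^{-p})^2$.

Consider the $i$-th term of \eqref{eq:theta}, and put $\mathbf p=(p_i,p'_i,p'')$. The operators $E_{i-1}$, $E'_i$ and $E''_l$ average only over binary places beyond the corresponding coordinates of $\mathbf p$. Also $\Delta_i\preceq I-E_{i-1}$. The term is therefore dominated by $\bigotimes_l(I-\mathsf E_{\mathbf p_l})$.

By \eqref{eq:pos}, $\alpha\cdot\mathbf p=\log_2\lambda+D/2+O(1)$. By \eqref{eq:growth}, $\prod_l\langle\omega_l\rangle^{\alpha_l}=O(P(\omega))$. Since $0\le\nu\alpha_l\le2$, we have $\min(1,x)^2\le x^{\nu\alpha_l}$ for $x>0$. Taking tensor products gives
\begin{equation}\label{eq:mixed}
\bigotimes_l(I-\mathsf E_{\mathbf p_l})\preceq O(1)\Big(2^{-\alpha\cdot\mathbf p}\prod_l\langle\omega_l\rangle^{\alpha_l}\Big)^\nu\preceq O(1)\,2^{-\nu D/2}Q^\nu .
\end{equation}
Sum over $i$.

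\paragraph{Part (b).}
Suppose a function $f$ is constant on dyadic intervals of length $2^{-p}$ in one coordinate. Its Fourier transform is a product of two factors. The first has period $2^p$ in the corresponding frequency $\omega$, and squared norm $\|f\|^2$ over one period. The second is a normalized geometric sum, bounded by $2^p/(2|\omega|)$. Summing over periods, the frequencies $|\omega|>2^{p+\rho}$ carry squared norm $O(2^{-\rho})\|f\|^2$.

Now put $\mathbf p=(p_t,p'_{t+1},p'')$. The layer-$t$ term of $f_0$ has norm at most $\sqrt2$ and is constant on dyadic boxes with sides $2^{-\mathbf p_l-5k}$. Keep only its frequencies with $|\omega_l|\le2^{\mathbf p_l+5k+\rho}$ for all $l$. This changes it by $O(2^{-\rho/2})$ in norm.

By the choice of $C_0$, $H(\mathbf p)=\alpha\cdot\mathbf p=\log_2\lambda-D/2+O(1)$. Let $H_1=H(1,\dots,1)$. Monotonicity and subadditivity show that on the retained frequencies
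\[
P(\omega)/\lambda=O\big(2^{-D/2+(5k+\rho)H_1}\big).
\]
Take $\rho=\lfloor D/(4H_1)\rfloor$, and let $f_1$ be the sum of the $T+1$ truncated terms.\qed

\section{Details of block-encodings}\label{app:block}

\subsection{Adaptive splitting in one dimension (Lemma~\ref{lem:res})}

\paragraph{The splitting.}
Let $x_1<\dots<x_m$ be the points. For a half-open dyadic interval $U$, let $3U$ be its concentric triple, and let $n(\cdot)$ count points. Call $U$ \emph{light} if $|U|\le1$ and $t|U|\,n(3U)\le1$. The maximal light intervals, called \emph{leaves}, partition the line. They have at most $\ell=O(\log(2+tm))$ different lengths.

Adjacent leaves differ in length by a factor of at most two. Otherwise the triple of the parent of the shorter leaf would lie inside the triple of the longer leaf, and that parent would be light. Let $Z$ be the set of endpoints of the leaves in $[0,2^\beta)$, and let $w_z$ be the length of the leaf starting at $z$.

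\paragraph{An extended linear system.}
The function $e^{-|x-x'|}$ is the reproducing kernel of $H^1(\mathbb R)$ with inner product $(f,f')_*=\frac12\int(\partial f\,\partial f'+ff')$. Split this space into the functions vanishing on $Z$ and their orthogonal complement.

The first subspace has a kernel that vanishes between different leaves. On a leaf $[a,b)$ it equals
\[
\frac{2\sinh(x-a)\sinh(b-x')}{\sinh(b-a)}\in\Big[0,\frac{b-a}2\Big],\qquad x\le x' .
\]
Let $\K_0$ be its matrix on the points.

The complement has a basis $\varphi_z$ with $\varphi_z(z')=\delta_{zz'}$ and $\partial^2\varphi_z=\varphi_z$ off $Z$. On $[a,b)$ the two non-zero basis functions are $\sinh(b-x)/\sinh(b-a)$ and $\sinh(x-a)/\sinh(b-a)$, with values in $[0,1]$. Their Gram matrix is tridiagonal. A leaf of length $w$ contributes $\frac12\coth w$ to two diagonal entries and $-1/(2\sinh w)$ off the diagonal. Each outer half-line contributes $\frac12$ to one diagonal entry.

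Define
\[
\mathbf B_{iz}=\sqrt{tw_z}\,\varphi_z(x_i),\qquad
\mathbf M_{zz'}=\sqrt{w_zw_{z'}}\,(\varphi_z,\varphi_{z'})_*,\qquad
\mathbf A=\begin{pmatrix}I+t\K_0&\mathbf B\\\mathbf B^T&-\mathbf M\end{pmatrix}.
\]
Kernels of orthogonal subspaces add, so $t\K_1=t\K_0+\mathbf B\mathbf M^{-1}\mathbf B^T$. The upper left block of $\mathbf A^{-1}$ is therefore $(I+t\K_1)^{-1}$.

\paragraph{Normalization.}
A non-empty leaf $U$ satisfies $t|U|\le1/n(U)$. Its block of $t\K_0$ has size $n(U)$ and entries at most $1/(2n(U))$. Split $\mathbf B$ into two matrices, according to whether $z$ is the left or right endpoint of the leaf containing $x_i$. In each, the columns have disjoint supports, and the column belonging to $U$ has $n(U)$ entries of size at most $\sqrt{2/n(U)}$. The entries of $\mathbf M$ are $O(1)$, since adjacent leaves have comparable lengths.

Binary search counts the points in an interval. Testing the possible lengths then finds the leaf containing a given number, its range of point indices, and its neighbors. We perform these computations reversibly and uncompute their workspace.

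For $t\K_0$, on input $\ket j$ prepare the uniform superposition of the indices $i$ in the same leaf $U$. Rotate a flag qubit to amplitude $n(U)t(\K_0)_{ij}$, swap the two indices, and undo the preparation. For either part of $\mathbf B$, on input $\ket z$ prepare the uniform superposition over the relevant leaf. Rotate a flag to amplitude $\sqrt{n(U)/2}\,\mathbf B_{iz}$, and erase $z$ by recomputing it from $i$. Empty leaves receive amplitude zero. The matrix $\mathbf M$ is sparse. Endpoints are stored in binary, and we extend $\mathbf A$ by the identity on unused strings. Altogether, $\mathbf A$ has a block-encoding with normalization $O(1)$ and polynomial cost.

\paragraph{Conditioning.}
For a coefficient vector $\xi$, put $f=\sum_z\sqrt{w_z}\,\xi_z\varphi_z$. Then
\[
\xi_z^2=f(z)^2/w_z,\qquad\xi^T(\mathbf M+\mathbf B^T\mathbf B)\xi=(f,f)_*+t\sum_if(x_i)^2 .
\]
If $w_z<1$, the parent $U$ of the leaf starting at $z$ is not light, so $n(3U)>1/(2tw_z)$. For $x\in3U$, Cauchy--Schwarz gives $f(z)^2\le2f(x)^2+12w_z\int_{3U}(\partial f)^2$. Averaging over the points in $3U$ yields
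\[
\xi_z^2\le4t\sum_{x_i\in3U}f(x_i)^2+12\int_{3U}(\partial f)^2 .
\]
If $w_z=1$, use $\xi_z^2\le2\int_z^{z+1}(f^2+(\partial f)^2)$ instead. For each leaf length, a real number lies in at most six of these windows, counted with multiplicity. Summing over $z$ gives $\mathbf M+\mathbf B^T\mathbf B\succeq\Omega(1/\ell)I$.

Since $I\preceq I+t\K_0\preceq2I$, the matrix $\mathbf M+\mathbf B^T(I+t\K_0)^{-1}\mathbf B$ obeys the same bound. Up to sign it is the Schur complement in $\mathbf A$, and $\|\mathbf B\|=O(1)$. The block inversion formula gives $\|\mathbf A^{-1}\|=O(\ell)$, and Lemma~\ref{lem:std} completes the proof.\qed

\subsection{Tensor products (Lemma~\ref{lem:tensor})}

The inverse of $\K_j$ is the tridiagonal Gram matrix above, with $Z$ taken to be the data points themselves. Its norm is $O(2^\beta)$, and $\|\K_j\|\le m\le4^\beta$. Thus every eigenvalue $a$ of $\K_j$ has $|\ln a|=O(\beta)$. We use
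\[
\ln a=\int_{-\infty}^\infty\Big(\frac1{1+e^s}-\frac1{1+e^sa}\Big)\,ds .
\]
For $|\operatorname{Im}s|\le\pi/2$, the integrand is analytic and bounded by $2\min(1,e^{|\ln a|-|\operatorname{Re}s|})$. Its $L^1$ norm on horizontal lines is therefore $O(\beta)$. The trapezoidal rule with step $h\le1$ has error $O(\beta e^{-\pi^2/h})$ \cite[Theorem 5.1]{tw}, and the sum can be cut off at $|s|=O(\beta+\log(1/\varepsilon))$. Round each remaining $e^s$ to a dyadic number with sufficiently small relative error. This expresses $\ln\K_j$, to within $\varepsilon$, as a combination of the identity and $\poly(\beta,\log(1/\varepsilon))$ resolvents from Lemma~\ref{lem:res}.

Adding over the coordinates, we block-encode
\[
Y=\ln\K-(\ln\sigma^2)I=\sum_jI\otimes\dots\otimes\ln\K_j\otimes\dots\otimes I-(\ln\sigma^2)I
\]
with normalization $\alpha=\poly(d,\beta,\log\lambda,\log(1/\varepsilon))$. Finally, $S=(I+e^{-Y})^{-1}$. The function $(1+e^{-\alpha x})^{-1}$ is analytic and bounded by one for $|\operatorname{Im}x|\le\pi/(2\alpha)$. Its Chebyshev series, truncated at degree $O(\alpha\log(\alpha/\varepsilon))$, thus approximates it to within $\varepsilon$ on $[-1,1]$. Lemma~\ref{lem:std} gives the required block-encoding.\qed

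\end{document}
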